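# Non-monotone $k$-Submodular Knapsack in Linear Queries for Fixed $k$, at the Best Small-Query Ratio for Two Size Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-monotone $k$-submodular maximization under a knapsack constraint (kSMK), the ratios known with linearly many queries are far below those known with polynomially many. We prove a transfer theorem between the two regimes. Call an algorithm for size constraints *small-query* if it makes $2^{o(n)}$ queries, each of size at most a constant times the total capacity, plus $o(n)$. Fix $k\ge1$ and $\epsilon>0$. If a small-query algorithm has ratio $\alpha$ under two disjoint size constraints, then a randomized algorithm with $O(n)$ queries has ratio $\alpha-\epsilon$ for kSMK with arbitrary costs. For equal costs, one size constraint suffices in the hypothesis. Thus, under a size constraint, linearly many queries attain the optimal small-query ratio up to $\epsilon$, even where that ratio is unknown. The hidden constant depends on $k$ and $\epsilon$ and is enormous.

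**Index Terms.** Approximation algorithm, $k$-submodular maximization, knapsack constraint, query complexity, symmetry gap.

## I. Introduction

A $k$-submodular function describes a choice of elements together with one of $k$ positions for each, such as a sensor type or an advertising topic. Let $V$ have $n$ elements. A **$k$-set** is a tuple $\mathbf x=(X_1,\dots,X_k)$ of disjoint subsets of $V$.

**Definition 1 ($k$-submodularity).** A function $f:(k+1)^V\to\mathbb R_+$ is $k$-submodular if
$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y)$$
for all $\mathbf x,\mathbf y$. The $i$-th set of $\mathbf x\sqcap\mathbf y$ is $X_i\cap Y_i$, and that of $\mathbf x\sqcup\mathbf y$ is $(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$.

**Definition 2 (kSMK).** Given a value oracle for such an $f$ with $f(\mathbf 0)=0$, a budget $B$ and costs $0<c(e)\le B$, maximize $f$ over the $k$-sets of total cost at most $B$.

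We do not assume monotonicity. We allow $k=1$, which is ordinary submodular maximization.

Ha, Pham, Tran and Hoang [1] obtained the ratio $1/5-\epsilon$ with linearly many queries and asked for improvements. Behind this is a general question: how much approximation must be given up to reach linear query complexity? Improving individual constants cannot answer it while the optimal ratio is unknown. We therefore compare with a whole class of algorithms.

**Definition 3 (small-query ratio).** In the problem with $g\in\{1,2\}$ size constraints, $V$ is split into $g$ parts. Each part has a capacity that bounds its number of selected elements. Let $\kappa$ be the total capacity. A randomized algorithm is *small-query* if, for some constant $C$, it makes $2^{o(n)}$ queries, each with at most $C\kappa+o(n)$ elements. Let $\alpha_g(k)$ be the supremum of the expected ratios of such algorithms.

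The class permits infeasible queries and unlimited computation. It contains the standard greedy, local search and continuous greedy methods. Clearly $\alpha_2(k)\le\alpha_1(k)$.

### A. Our contribution

We give a randomized algorithm, Universal Linear Approximation (ULA). For fixed $k$ and $\epsilon$ it makes $O(n)$ queries and never exceeds the budget.

- For arbitrary costs, its ratio is $\alpha_2(k)-\epsilon$ (Theorem 1). Any future small-query algorithm for two size constraints therefore carries over to kSMK with linearly many queries.
- If the costs are equal, or all at most $\epsilon B$, its ratio is $\alpha_1(k)-O(\epsilon)$ (Theorem 2). For equal costs, no small-query algorithm exceeds $\alpha_1(k)$.
- With known algorithms, Theorem 1 gives at least $1/2-\epsilon$ for $k\ge2$ and $0.401-\epsilon$ for $k=1$ (Corollary 1).

ULA never runs the algorithm that it matches. It builds a model of $f$ in constantly many variables. If the model contained no good solution, it could be expanded into instances on which every small-query algorithm fails.

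We do not prove that $\alpha_1(k)=\alpha_2(k)$, or that larger queries are useless.

**Table I.** Algorithms for non-monotone kSMK.

| Reference | Positions | Ratio | Queries | Deterministic? |
|---|---|---|---|---|
| **ULA** | fixed $k\ge1$ | $\alpha_2(k)-\epsilon$ | $O_{k,\epsilon}(n)$ | No |
| **ULA**, equal or small costs | fixed $k\ge1$ | $\alpha_1(k)-O(\epsilon)$ | $O_{k,\epsilon}(n)$ | No |
| RLA [1] | $k\ge2$ | $1/5-\epsilon$ | $O(nk/\epsilon)$ | Yes |
| Wang [4] | $k\ge2$ | $1/3$ | $O(n^3k^2)$ | Yes |
| Chen et al. [5] | $k\ge2$ | $1/2$ | $O(n^3k^2)$ | No |
| Liu and Zhang [10] | $k=1$ | $1/4-\epsilon$ | $O_\epsilon(n)$ | Yes |

*Organization.* Section II reviews related work, and Section III gives the preliminaries. Section IV presents the algorithms and their guarantees. Section V concludes, and the Appendix contains the proofs. We report no experiments, because the constants rule out an implementation.

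## II. Related work

Ward and Živný [2] and Iwata et al. [3] studied unconstrained $k$-submodular maximization, and Aggarwal [7] improved the non-monotone ratios. Chen [8] proved that exceeding $k/(2k-1)$ by a constant needs exponentially many queries. For $k=2$ the same holds at $1/2$ [2], [27]. For $k\ge2$, the ratio under a knapsack rose from $1/3$ [4] to $1/2$ [5]. Chen et al. [6] obtained $1/2-\epsilon$ for any fixed number of knapsacks.

For $k=1$, linear-query knapsack algorithms reach $1/4-\epsilon$ [9], [10]. With polynomially many queries, Buchbinder and Feldman [11] obtained $0.401$, and Aggarwal and Du [12] obtained $2\sqrt3-3$ for the continuous problem. Feldman and Kuhnle [13] proved hardness at $8/17$.

The closest work in method is [14]. It characterizes the optimal ratio for DR-submodular maximization by replacing the group symmetry of Vondrák [15] with first-order balance. Our Lemma 4 uses a balance condition of this kind, together with Vondrák's logarithmic smoothing. For most of the ground set, however, it needs only one one-sided inequality, which can be reached with linearly many queries. Turning an algorithm's failure into hardness follows Raghavendra [16].

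We also adapt the following ideas:

- boosting a predictor until it is calibrated [17];
- non-oblivious local search [18] and decreasing thresholds [19];
- choosing the cheapest element with a guessed gain [20];
- staged sampling tests [21];
- growing a pool that captures the optimum [22];
- subsampled greedy selection [23].

## III. Preliminaries

**Notations.** The position of $e$ in $\mathbf x$ is $\mathbf x(e)$, with $0$ meaning unselected. We use a $k$-set in place of its support when no confusion arises. We write $\mathbf x|_A$ for restriction to $A$, and $\mathbf x-A$ for deletion of $A$. The marginal gain of $(e,i)$ is $\Delta_{e,i}f(\mathbf x)$. For a real number $a$, put $a^\pm=\max\{\pm a,0\}$. An optimal solution is $\mathbf o$, with value $\mathsf{opt}>0$.

**The objective function.** We use five standard facts.

**(P1)** A function is $k$-submodular exactly when its marginal gains do not increase as elements are added and it is *pairwise monotone*: $\Delta_{e,i}f+\Delta_{e,i'}f\ge0$ for $i\ne i'$ [2]. With positions fixed, $f$ is nonnegative and submodular, hence subadditive. Packing into feasible pieces gives $f(\mathbf x)\le(2c(\mathbf x)/B+1)\mathsf{opt}$.

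**(P2)** For $k\ge2$, let $\mathbf u^\sharp$ be $\mathbf u$ with every position shifted cyclically by one. If $\mathbf x$ and $\mathbf u$ are disjoint, Definition 1 gives $f(\mathbf x\sqcup\mathbf u)+f(\mathbf x\sqcup\mathbf u^\sharp)\ge2f(\mathbf x)$.

**(P3)** Let $g$ be a nonnegative submodular set function. If a random set $S$ contains each element with probability at most $p$, then $\mathbb Eg(S)\ge(1-p)g(\emptyset)$ [26]. Conditioning on the bad event gives $\Pr[g(S)<(1-\sqrt p)g(\emptyset)]\le\sqrt p$.

**(P4)** Order a feasible $k$-set $\mathbf y$. The *share* $v(e)$ is the positive part of the gain of $e$ on its predecessors, and is zero outside $\mathbf y$. Submodularity gives $v(V)\le\mathsf{opt}$ and $f(\mathbf y-A)\ge f(\mathbf y)-v(A)$.

**(P5)** Let $\mathcal D=\{z\in\mathbb R_+^k:|z|\le1\}$, where $|z|=\sum_i z_i$. For $x\in\mathcal D^V$, let $\mathbf X\sim x$ independently give each $e$ position $i$ with probability $x_{e,i}$. The multilinear extension $F(x)=\mathbb Ef(\mathbf X)$ has $\partial_{e,i}F(x)=\mathbb E\Delta_{e,i}f(\mathbf X-e)$. Its second partial derivatives are nonpositive, so it is concave along nonnegative directions [24].

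**Guesses and constants.** Fix a small-query algorithm with ratio $\alpha$ and constant $C$. Let $1/\epsilon$ be a large integer, and put $T=2(C+1)/\epsilon+2$. A *constant* depends only on $k,\epsilon,C$. The notation $O(\epsilon)$ hides only absolute constants.

A run makes constantly many *guesses*, each drawn uniformly from a range of constant size. The right values may depend on $\mathbf o$ and on the other coins. Whatever those coins are, all guesses are right with constant probability.

It therefore suffices to show that, with right guesses, a run succeeds within $O(n)$ queries with positive constant probability. We make constantly many runs, stop each at the query limit, and return the best feasible output, or $\mathbf 0$ if there is none. Some run then succeeds with probability at least $1-\epsilon$.

**Normalization.** For nonnegative submodular knapsack, $O(n)$ queries estimate the optimum within a factor of $19$ [9]. Apply this after fixing uniformly random positions. The restricted optimum is at most $\mathsf{opt}$, and its expectation is at least $\mathsf{opt}/k$ by (P5). So it is at least $\mathsf{opt}/(2k)$ with probability at least $1/(2k)$. After guessing a power of two and rescaling, we assume $1/2\le\mathsf{opt}\le1$.

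**Lemma 1.**

(a) *Let $\mathbf y$ be feasible, with shares $v$. Let $H$ contain each element with probability at most $\epsilon^2$, and let $\ell:V\to[k]$ be random. Let $\mathbf b$ be a random $k$-set inside $H$, with positions $\ell$, such that $\Pr[e\in\mathbf b\mid H,\ell]\le\epsilon^2$ for every $e$. With probability at least $1-2\epsilon$, every set $A$ satisfies*
$$f(\mathbf b\sqcup(\mathbf y-H-A))\ge f(\mathbf y)-2\epsilon-v(A).$$

(b) *If $|x_e|\le1/2$ for all $e\in S$, then for any positions $i_e$ and for $\mathbf X\sim x$,*
$$\sum_{e\in S}\mathbb E\big[\Delta_{e,i_e}f(\mathbf X-e)^-\big]\le2F(x).$$

## IV. The algorithms

ULA first separates small elements from large ones. It then maintains a *core* of constant weight, on which it learns a fractional prediction of the optimum. Outside the core, a local search finds elements whose gains dominate those of the remaining optimal elements. All proofs are in the Appendix.

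### A. Reducing arbitrary costs

A *reduced instance* consists of a set $U\subseteq V$, an integer $d\le4/\epsilon^2$, and weights $w:V\to(0,1]$ equal to $1$ outside $U$. It is *good* for a feasible $k$-set $\mathbf y$ if:

- **(R1)** $w(\mathbf y\cap U)\le1+\epsilon$, and $\mathbf y$ has exactly $d$ elements $e_1,\dots,e_d$ outside $U$.
- **(R2)** Every $S\subseteq U$ with $w(S)\le1$ satisfies $c(S)+\sum_jc(e_j)\le B$.

Subadditivity then gives $F(x)\le2w(x)+1$, where $w(x)=\sum_e w(e)|x_e|$.

The budget left by the large elements may be arbitrarily small. Algorithm 1 locates its scale.

**Algorithm 1: FindScale**

1. Draw $H\subseteq V$ and then $H'\subseteq H$, each by independent sampling at rate $\epsilon^2$. Draw independent uniform positions $\ell$. Set $\mathbf x=\mathbf 0$.
2. To *offer* $e$, record its gain $g_e=\max_i\Delta_{e,i}f(\mathbf x)^+$ and fix a maximizing $i$. Insert $(e,i)$ if $g_e>0$, $e\in H'$ and $\ell(e)=i$. No element is offered twice.
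3. *Phase 1.* Give each $e$ an independent exponential clock of mean $nc(e)$, and guess an integer $h_1$. Offer elements as their clocks ring. Stop just before the recorded total would exceed $(h_1+1)\epsilon$, or at time $B$ if that is earlier. Call this time $t_0$.
4. *Phase 2.* Compute the current gain $g_e^0$ of each unoffered element. Take the thresholds $\theta=2^j\epsilon/t_0$, $j\ge0$, in decreasing order. For each, re-evaluate every unoffered $e$ with $g_e^0\ge\theta c(e)$, and offer it if its gain is at least $\theta c(e)$.
5. Guess $h_2$. For $m=1,2$, take the shortest prefix of the offers of Phase $m$ with total gain at least $h_m\epsilon$. Return the union $Z$ of these prefixes.

**Lemma 2.** *With $O(n)$ queries and constant probability, one obtains a reduced instance with $w\le\epsilon$ on $U$ that is good for some feasible $\mathbf y$ with $f(\mathbf y)\ge\mathsf{opt}-6\epsilon$.*

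From now on $\mathbf y$ is fixed and $v$ denotes its shares. Order $V\setminus U$ by increasing cost. Define the *groups* $V_0=U$ and, for $j\ge1$, $V_j=$ the prefix of this order that ends at $e_j$.

### B. The core and its model

A round starts with a core $K\subseteq U$ of weight at most a known constant $M\ge1$. It also has a $k$-set $\mathbf b_0$ of those $e_j$ that have been identified, in their positions in $\mathbf y$. Group $0$ and the groups of the other $e_j$ are *active*. We use the following notation.

- **Budgets.** Guess multiples $\beta_K,\beta_0$ of $\epsilon$ that exceed $w(\mathbf y\cap K)$ and $w(\mathbf y\cap(U\setminus K))$, respectively, by an amount in $[\epsilon,2\epsilon]$. Put $\beta_j=1+\epsilon$ for $j\ge1$.
- **Base.** Sample $H\subseteq K$ at rate $\epsilon^2$. Sample $\mathbf b_1$ from $H$ at rate $\epsilon^2/M$, with uniform positions. Put $\mathbf b=\mathbf b_0\sqcup\mathbf b_1$ and $K^\circ=K\setminus H$. For $e\in K^\circ$, compute $\omega(e)=w(e)+\max_i\Delta_{e,i}f(\mathbf b)^+$.
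- **Predictors.** Let $\lambda=\epsilon^2/(4M)$. A predictor $q$ gives each $e\in K^\circ$ a probability vector $q_e$ on the *types* $\{0,\dots,k\}$, with entries at least $\lambda/(k+1)$. It must satisfy $\sum_ew(e)(1-q_e(0))\le\beta_K$. The predictors form a convex set $\mathcal Q$. It contains the unknown $\hat y$, where $\hat y_e$ mixes the point mass at $\mathbf y(e)$, with weight $1-\lambda$, and the uniform vector.
- **Classes.** Fix a finite set $\Pi$ of positive rational probability vectors that approximates every possible $q_e$ within $\lambda/(k+1)$ in each entry. Round $q_e$ to $p_e\in\Pi$. Then $\chi_e=\hat y_e+p_e-q_e$ is a probability vector with $\chi_e(\mathbf y(e))\ge1-\lambda$.
- **States.** A state is $\sigma=(K',\mu)$, with $K'\subseteq K^\circ$ and $\mu\in[0,\delta^2]^{V\times[k]}$ for a small constant $\delta$. The vector $\mu$ vanishes on $K\cup\mathbf b$, uses at most one position per element, and has $w(\mu)\le4(d+1)$.
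- **Noise.** The variables $\xi_0\in(\epsilon,2\epsilon)$ and $\xi_\pi\in\mathcal D$, $\pi\in\Pi$, are independent. Their densities are fixed, smooth, and compactly supported in the interiors of these sets.

The notation $O_*(\cdot)$ hides dependence on $k,\epsilon,C,M$ only. In particular, it does not hide dependence on $\delta$.

For $a=(a_{\pi,\tau})\in\mathcal D^{\Pi\times\{0,\dots,k\}}$ and $t\in[0,T]$, define a random point $x_\sigma(a,t)$. It agrees with $\mathbf b$ on the support of $\mathbf b$. At $e\in K'$ it equals
$$(1-\lambda)\sum_\tau\chi_e(\tau)a_{p_e,\tau}+\lambda\xi_{p_e}.$$
Elsewhere it equals $(t+\xi_0)\mu$.

Call $a$ *uniform* if $a_{\pi,\tau}=z_\pi$ for all $\pi,\tau$, and then write $z$ for $a$. At uniform points $\chi$ cancels, so the algorithm can sample $x_\sigma(z,t)$ without knowing $\mathbf y$.

Let $\mathbf u$ be a restriction of $\mathbf y$ that avoids $K$, $\mathbf b$ and $\mu$. With $\mathbf X\sim x_\sigma(a,t)$, and with expectations also over the noise, put
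$$G_\sigma(a,t)=\mathbb Ef(\mathbf X),\qquad G_\sigma^{\mathbf u}(a,t)=\mathbb Ef(\mathbf X\sqcup\mathbf u),\qquad D_\sigma=G^{\mathbf u}_\sigma-G_\sigma.$$
The *imbalances* of a function $G$ at a uniform point are the numbers
$$\partial_{\pi,\tau,i}G-\pi(\tau)\sum_{\tau'}\partial_{\pi,\tau',i}G.$$
By the chain rule, those of $G_\sigma$ equal
$$(1-\lambda)\sum_{e\in K':\,p_e=\pi}\big(\hat y_e(\tau)-q_e(\tau)\big)\,\mathbb E\Delta_{e,i}f(\mathbf X-e).\tag{1}$$

**Lemma 3.** *There are $\Omega,\Lambda=O_*(1)$ with the following properties.*

(a) *With probability at least $1/2$, we have $w(\mathbf b_1)\le\epsilon$ and $\omega(K^\circ)\le\Omega$, and the conclusion of Lemma 1(a) holds for $\mathbf b_1$.*

(b) *The functions $G_\sigma$ and $G^{\mathbf u}_\sigma$ are polynomials with values in $[0,\Lambda]$ and second partial derivatives in $[-\Lambda,0]$. They are pairwise monotone in each block $a_{\pi,\tau}$, are $\Lambda$-Lipschitz in $(z,t)$, and have $t$-derivative at least $-\Lambda\delta^2$. All first partial derivatives of $D_\sigma$ are nonpositive.*

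The next lemma is the only place where the small-query algorithm is used. Let $a^*_{\pi,0}=0$, and for $\tau\ge1$ let $a^*_{\pi,\tau}$ be $1-\epsilon$ times the $\tau$-th unit vector.

**Lemma 4 (transfer).** *There is $\eta>0$, depending only on $k,\epsilon,C,\Pi,\Lambda$, such that the following holds. Let $\gamma_\pi>0$ and $\beta\ge\epsilon$ be rational. Put $\beta'=\sum_\pi\gamma_\pi(1-\pi(0))$, and assume $\beta'+\beta\le2$. Let $s\ge0$, with $s=0$ if $k=1$. Suppose that polynomials $G,G^{\mathbf u}$ and $D=G^{\mathbf u}-G$ satisfy:*

- **(M1)** *$G$ and $G^{\mathbf u}$ are nonnegative and pairwise monotone in each block. Their second partial derivatives lie in $[-\Lambda,0]$, and their $t$-derivatives are at least $-\eta$.*
- **(M2)** *The first partial derivatives of $D$ are nonpositive. If $k\ge2$, then $D\ge-s$.*
- **(M3)** *At every uniform point, the imbalances of $G$ lie in $[-\eta,\eta]$, and $D\le\partial_tG+\eta$.*

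*Then there are $z$ and $t,t'\ge0$ with*
$$\sum_\pi\gamma_\pi|z_\pi|+\beta(t+t')\le\beta'+\beta,\qquad G(z,t)+st'\ge\alpha G^{\mathbf u}(a^*,0)-\epsilon.$$
*If the small-query algorithm handles two size constraints, we may also require $t+t'\le1$.*

### C. Local search outside the core

A *context* is a random pair $(x^0,r)$ with $x^0\in\mathcal D^V$ and $r\in[\epsilon,T+1]$. Given $\mu$, put $x=x^0+r\mu$ and $\mathbf X\sim x$. Define a potential and a score by
$$\Phi=\mathbb E[F(x)/r],\qquad \mathrm{sc}(e,i)=\mathbb E\min\{\Delta_{e,i}f(\mathbf X)^+/w(e),\,1/\epsilon\}.$$
Candidates come from a *pool* of elements outside $K$, $\mathbf b$ and the supports of $x^0$ and $\mu$.

The procedure $\mathrm{Test}(e,i,\theta)$ has stages $m=1,2,\dots$, up to the first $m$ with $16^m\ge nw(e)$. Stage $m$ estimates the score from $A_0 16^m$ fresh samples, where $A_0$ is a constant. It rejects if the estimate is below $\theta+\delta2^{-m}$. The test accepts if no stage rejects. An acceptance is *false* if the score is below $\theta$. A rejection is *false* if the score is at least $\theta+\delta$.

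**Algorithm 2: Batch$(h)$**

For each active group $j$:

1. For $\theta=1/\epsilon,\,1/\epsilon-\delta,\dots,\delta$, scan the pool elements of $V_j$ in order, testing each position.
2. When $(e,i)$ is accepted, remove $e$ from the pool. Raise $\mu_{e,i}$ until it is $\delta^2$ or the weight added for this group reaches $h\beta_j$.
3. Stop the group when that weight is reached, and let $\theta_j$ be the current threshold. If it is never reached, put $\theta_j=0$.

Return $s=\sum_j\beta_j(\theta_j+2\delta)$.

For $j\ge1$, the end of $V_j$ is unknown. However, a scan of $V_j$ accepts only constantly many elements. The algorithm guesses their number and scans $V\setminus U$ until it has accepted that many. With separate coins for each test, this reproduces the scan of $V_j$ exactly.

Call a pool element *untouched* if it is neither accepted nor falsely rejected.

**Lemma 5.** *Let $h$ be a constant, and let $x$ and $\mathbf X$ refer to the end of the batch.*

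(a) *For any constant $\epsilon'>0$, a large constant $A_0$ ensures the following. The batch makes $O(n)$ queries in expectation. The falsely accepted elements have expected weight at most $\epsilon'$. Each element is falsely rejected with probability at most $\epsilon'$.*

(b) *If $\mathbf u$ gives arbitrary positions to some untouched elements of $\mathbf y$, then $\mathbb E[f(\mathbf X\sqcup\mathbf u)-f(\mathbf X)]\le s$.*

(c) *If the falsely accepted weight is at most $\epsilon$, then $\Phi$ increases by at least $hs-O_*(h\delta)-\delta^2(1+2\mathbb EF(x))$.*

For a distribution $W$ on pairs $(z,t)$, we use the context in which $x=x_\sigma(z,t)$ and $r=t+\xi_0$, with $(z,t)\sim W$.

**Algorithm 3: Search$(W)$**

Start with $\sigma_0=(K^\circ,0)$ and the pool $V\setminus(K\cup\mathbf b)$. For $m=0,\dots,\delta^{-2}$:

1. Run Batch$(\delta)$.
2. If $k=1$, scan $K'$. Delete $e$ if its gain on the rest of the current set $\mathbf b\cup K'\cup\operatorname{supp}\mu$ is below $-R\omega(e)$.
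3. Multiply $\mu$ by $1-\delta$, and call the resulting state $\sigma_{m+1}$.

Return $\sigma_1,\dots,\sigma_{\delta^{-2}}$.

**Lemma 6.** *For a large constant $R$, the following holds.*

(a) *Every returned state has $\omega(K^\circ\setminus K')\le\delta$. For $e\in K'$, every sample $\mathbf X$ from that state satisfies $|\Delta_{e,i}f(\mathbf X-e)|\le R\omega(e)$.*

(b) *Suppose that the falsely accepted weight is at most $\epsilon$. Let $\mathbf u$ be a restriction of $\mathbf y$ to elements untouched throughout the search. Then some returned state satisfies $\mathbb E_W[D_\sigma-\partial_tG_\sigma]\le O_*(\delta)$.*

### D. The Universal Linear Approximation algorithm

In each round, choose the constants in this order.

1. The bound $M$ determines $\Pi,\Omega,\Lambda$, and Lemma 4 gives $\eta$.
2. Choose a finite net $\mathcal T$ of pairs $(z,t)$. Moving to the nearest net point must change the imbalances and $D_\sigma-\partial_tG_\sigma$ by at most $\eta/2$.
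3. Choose a finite net $\mathcal W$ of distributions on $\mathcal T$. Moving to the nearest one must change $\mathbb E_W[D_\sigma-\partial_tG_\sigma]$ by at most $\eta/4$.
4. Choose $1/\delta$ to be a large integer, so that every $O_*(\delta)$ term in the analysis is at most $\min\{\eta/4,\epsilon\}$.
5. Choose $R$ and $A_0$ large.

Lemma 3(b) makes both nets independent of $f$.

**Algorithm 4: ULA**

1. Normalize $f$ and compute a reduced instance. Set $K=\emptyset$, $\mathbf b_0=\mathbf 0$ and $M=1$.
2. *Start a round.* Prepare the objects of Section IV-B, and choose any $q\in\mathcal Q$.
3. Round $q$ to $p$. Run Search$(W)$ for each $W\in\mathcal W$.
4. Guess whether a returned state has an imbalance of absolute value above $\eta/2$ at a point of $\mathcal T$. If so:
   - Guess the state, the point, the indices $\pi,\tau,i$ and the sign. Draw one sample $\mathbf X$ there.
   - Put $g_e=\pm\Delta_{e,i}f(\mathbf X-e)$, with that sign, for $e\in K'$ with $p_e=\pi$. Put $g_e=0$ otherwise.
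   - Add $\eta g_e/(4R^2\Omega\,\omega(e))$ to $q_e(\tau)$. Project onto $\mathcal Q$ in the norm $\|q\|^2=\sum_e\omega(e)\|q_e\|_2^2$. Return to line 3.
5. If $k\ge2$, run Batch$(1/\delta)$ from the zero vector, with $x^0=0$ and $r=1$. Its pool is $V\setminus(K\cup\mathbf b)$ without the elements accepted in the last execution of line 3. Call the resulting vector $\mu'$ and the returned number $s$. If $k=1$, put $\mu'=0$ and $s=0$.
6. Let $S$ contain the elements accepted in line 5 and in the last execution of line 3. Guess which case holds.
   - If $S$ contains some $e_j$, guess this element, its index and its position. Add it to $\mathbf b_0$ and go to line 2.
   - Otherwise, if $v(S)\ge\epsilon$, add $S\cap U$ to $K$, update $M$ and go to line 2.
   - Otherwise continue.
7. Guess a state $\sigma$ from the last execution of line 3, and guess $(z,t,t')$ from a fine grid. Draw $x=x_\sigma(z,t)+t'\delta\mu'$. Multiply all coordinates outside $\mathbf b_0$ by $1-14\epsilon$, round as in the Appendix, and return the result.

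**Theorem 1.** *Fix $k\ge1$ and $\epsilon>0$. There is a randomized algorithm for kSMK with arbitrary costs that makes $O_{k,\epsilon}(n)$ queries, always returns a feasible solution, and has expected value at least $(\alpha_2(k)-\epsilon)\mathsf{opt}$.*

**Theorem 2.** *Fix $k\ge1$ and $\epsilon>0$. If all costs are equal, or all are at most $\epsilon B$, the same holds with the ratio $\alpha_1(k)-O(\epsilon)$.*

**Corollary 1.** *For fixed $k$ and $\epsilon$, a randomized algorithm with $O(n)$ queries achieves, for kSMK, the ratio $1/2-\epsilon$ if $k\ge2$ and $0.401-\epsilon$ if $k=1$. For $k=2$, this is optimal up to $\epsilon$ among all subexponential-query algorithms, whatever the size of their queries.*

## V. Conclusion

For fixed $k$, every small-query ratio under two size constraints is achievable, up to $\epsilon$, for kSMK with linearly many queries and randomization. Under one size constraint, linearly many queries match the best small-query algorithm for the same problem.

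Three questions remain. Is $\alpha_1(k)=\alpha_2(k)$ for every $k$? Can the restriction on query size be removed? Can the constant be made practical and linear in $k$?

## Appendix: The proofs of Lemmas and Theorems

### Proof of Lemma 1

(a) By Markov's inequality, $v(H)\le\epsilon$ with probability at least $1-\epsilon$. Given $H$ and $\ell$, apply (P3) to $S\mapsto f(\ell|_S\sqcup(\mathbf y-H))$ on subsets of $H$. With probability at least $1-\epsilon$, the gain of $\mathbf b$ on $\mathbf y-H$ is at least $-\epsilon$. Its gain on $\mathbf y-H-A$ is no smaller. Now use (P4).

(b) The event $e\notin\mathbf X$ has probability at least $1/2$ and is independent of $\mathbf X-e$. So the sum is at most $2\mathbb E\sum_{e\in S\setminus\mathbf X}\Delta_{e,i_e}f(\mathbf X)^-$. Adding all these elements that have negative gain leaves a nonnegative value. By submodularity, the inner sum is therefore at most $f(\mathbf X)$. ∎

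### Proof of Lemma 2

We guess $d$ and which case below applies. Put $L=4/\epsilon$. If $\mathbf o$ has at most $L/\epsilon$ elements, take $U=\emptyset$ and $\mathbf y=\mathbf o$.

Otherwise sort $\mathbf o$ by decreasing cost, and cut its first $L/\epsilon$ elements into $1/\epsilon$ consecutive windows of length $L$. Some window has share at most $\epsilon$. Let $\mathbf o'$ and $\mathbf o''$ be the parts before and after it. Put $\mathbf y^0=\mathbf o'\sqcup\mathbf o''$ and $B^*=c(\mathbf o)-c(\mathbf o')$. Then $f(\mathbf y^0)\ge\mathsf{opt}-\epsilon$, and each element of $\mathbf o''$ costs at most $B^*/L$.

**Case 1: $B^*$ is known within a constant factor.** Guess $\hat B\in[B^*,2B^*]$, and put $U=\{e:c(e)\le\hat B/L\}$. The number $B'=B^*+c(\mathbf o'\cap U)$ is at most $(1+2/\epsilon)B^*$. Guess $B''\in[B'/(1+\epsilon),B']$, and set $w=c/B''$ on $U$.

Then $w\le\epsilon$ on $U$, and (R1) holds for $\mathbf y=\mathbf y^0$. Condition (R2) holds because $B''+c(\mathbf o'\setminus U)\le c(\mathbf o)$. This case includes $B^*\ge\epsilon B/8$.

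**Case 2: $B^*<\epsilon B/8$.** Run Algorithm 1. An offer with positive gain is inserted with probability $p_0=\epsilon^4/k$, independently of the past.

First imagine Phase 1 running until time $B$. Let $\Gamma(t)$ be its recorded total. The elements offered by time $t$ have expected cost at most $t$. By (P1), $\mathbb E\Gamma(B)=\mathbb Ef(\mathbf x)/p_0\le3/p_0$.

Let $\rho(t)=\sum_e g_e/(nc(e))$, summed over unoffered elements with their gains just before time $t$. This function is nonincreasing. The clocks are memoryless, so $\mathbb E\int_0^B\rho=\mathbb E\Gamma(B)$. Hence, with probability at least $0.7$, both $\Gamma(B)$ and $\int_0^B\rho$ are at most $30/p_0$, and the elements offered by time $B^*$ cost at most $10B^*$.

The right guess is $h_1=\lfloor\Gamma(B^*)/\epsilon\rfloor$, which gives $t_0\ge B^*$. Phase 2 re-evaluates $e$ at most $g_e^0t_0/(\epsilon c(e))$ times. The total is at most $nt_0\rho(t_0)/\epsilon\le 30n/(p_0\epsilon)$.

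Let $\theta^*$ be the threshold in $(\epsilon/(2B^*),\epsilon/B^*]$, and let $\mathbf x^*$ be the $k$-set after its scan. Let $g$ be the value gained in Phase 2 up to then. The elements inserted in that period cost at most $g/\theta^*\le gB/4$. By (P1), $g\le g/2+1$, so $g\le2$.

The recorded total $\Gamma_2$ of that period thus has expectation at most $2/p_0$. It is at most $20/p_0$ with probability at least $0.9$. The elements offered in that period cost at most $\Gamma_2/\theta^*$. Take $h_2=\lfloor\Gamma_2/\epsilon\rfloor$. Then $c(Z)$ is at most a constant times $B^*$. The offers outside $Z$, up to the end of the scan of $\theta^*$, have total gain at most $2\epsilon$.

By Lemma 1(a), $f(\mathbf x^*\sqcup(\mathbf y^0-H))\ge\mathsf{opt}-3\epsilon$ with probability at least $1-2\epsilon$. From this $k$-set, delete the elements of $\mathbf o''-H$ outside $Z$. Then delete the elements of $\mathbf x^*$ outside $Z$, in reverse order of insertion. An element offered by the end of that scan loses at most its recorded gain. Any other loses at most $\theta^*c(e)$. The total loss is at most $3\epsilon$.

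So, with probability at least $0.6-2\epsilon$, all these bounds hold and some $\mathbf y$ supported in $\mathbf o'\cup Z$ has value at least $\mathsf{opt}-6\epsilon$. If $c(Z)\le B^*$, this $\mathbf y$ is feasible, and $U=Z$ with $w=\epsilon/n$ on $U$ is good for it. Otherwise $c(Z)$ determines $B^*$ within a constant factor, and Case 1 applies. ∎

### Proof of Lemma 3

(a) We have $\mathbb Ew(\mathbf b_1)\le\epsilon^4$. Each pair $(e,i)$ with $e\in K$ belongs to $\mathbf b_1$ with probability $p_1=\epsilon^4/(kM)$, independently of $\mathbf b-e$. Hence
$$\mathbb E\sum_{e\in K,\,i}\Delta_{e,i}f(\mathbf b-e)^+=\frac1{p_1}\mathbb E\sum_{e\in\mathbf b_1}\Delta_{e,\mathbf b(e)}f(\mathbf b-e)^+\le\frac{\mathbb Ef(\mathbf b)}{p_1}=O_*(1).$$
The inequality follows by deleting the elements with positive terms from $\mathbf b$. Markov's inequality and Lemma 1(a) finish this part.

(b) The point $x_\sigma(a,t)$ is affine in $(a,t)$ with nonnegative coefficients, and its weight is $O_*(1)$. With (P1) and (P5), this gives the bound on the values, pairwise monotonicity, the signs of the second derivatives and the claim about $D_\sigma$. Lemma 1(b) gives the lower bound on the $t$-derivatives.

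Increasing $a_{\pi,\tau,i}$ by the same $h$ for every $\tau$ has the effect of shifting $\xi_{\pi,i}$ by $(1-\lambda)h/\lambda$. Increasing $t$ shifts $\xi_0$. Integration by parts moves derivatives in these directions onto the noise densities. So all first and second derivatives in these directions are $O_*(1)$.

Each such second derivative is a sum of nonpositive second partial derivatives. Every second partial derivative occurs in one of these sums, so each is $O_*(1)$. ∎

### Proof of Lemma 4

We build instances on which the small-query algorithm sees only uniform points. Implied constants in Steps 1 and 2 depend only on $k,\epsilon,C,\Pi,\Lambda$.

**Step 1: hiding the types.** Let $\bar a$ be the uniform point with $\bar a_\pi=\sum_\tau\pi(\tau)a_{\pi,\tau}$. Put $\rho=\|a-\bar a\|_2$ and $\Xi=G(a,t)-G(\bar a,t)$. At a uniform point, $\Xi=\partial_t\Xi=0$, and the other partial derivatives of $\Xi$ are the imbalances. Thus
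$$\|\nabla\Xi\|=O(\eta+\rho),\qquad|\Xi|=O(\eta\rho+\rho^2).$$

Fix a smooth $\phi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put $\varphi=\phi(\ln\rho/\ln\eta)$, with $\varphi=1$ at $\rho=0$, and define
$$\tilde G=G-\varphi\,\Xi=(1-\varphi)G(a,t)+\varphi\,G(\bar a,t).$$
The function $\varphi$ varies only where $\eta\le\rho\le\sqrt\eta$. There, its derivatives of order $m=1,2$ are $O(\rho^{-m}/\ln(1/\eta))$. Both $G(a,t)$ and $G(\bar a,t)$ have nonpositive second partial derivatives. By the product rule, there is $\zeta=O(1/\ln(1/\eta))$, with $\zeta\ge2\eta$, such that:

- the second partial derivatives of $\tilde G$ are at most $\zeta$;
- the value and first partial derivatives of $\tilde G$ are within $\zeta$ of those of $G$.

Also $\tilde G\ge0$, and $\tilde G=G(\bar a,t)$ when $\rho\le\eta$.

**Step 2: hiding the remaining optimal elements.** Fix a smooth $\varsigma$ that vanishes on $(-\infty,\zeta]$ and satisfies $0\le\varsigma'\le1$ and $\varsigma(r)\ge r-2\zeta$. Put
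$$\psi=\varsigma(G^{\mathbf u}-\tilde G-\partial_t\tilde G).$$
By (M3) and continuity, there is $\delta_1\in(0,\eta)$ such that $\psi=0$ whenever $\rho\le\delta_1$.

Let $\delta_0>0$ be small; it may depend on $G$ and $G^{\mathbf u}$. For $h\in[0,1]$, write $h'=\min\{h,\delta_0\}$ and $h''=h-h'$. For $t\le T-1$, define
$$J(a,t,h)=(1-h'')\tilde G(a,t+h')+h''G^{\mathbf u}(a,t+h')+h'\psi(a,t)-3\zeta h''.$$

Let $\partial$ be any partial derivative in $(a,t)$. For $h<\delta_0$, up to an error that vanishes uniformly with $\delta_0$,
$$\partial\,\partial_hJ=(1-\varsigma')\,\partial\,\partial_t\tilde G+\varsigma'\,\partial(G^{\mathbf u}-\tilde G)\le\zeta.$$
For $h>\delta_0$, we have $\partial\,\partial_hJ=\partial(G^{\mathbf u}-\tilde G)\le\zeta$ by (M2). The other second partial derivatives are at most $\zeta$ plus a vanishing error, by Step 1 and (M1).

At $h=\delta_0$, the left $h$-derivative is at least $G^{\mathbf u}-\tilde G-2\zeta$, up to a vanishing error. The right one is $G^{\mathbf u}-\tilde G-3\zeta$. So this derivative jumps downward, while the other first derivatives are continuous. For small $\delta_0$, both pieces satisfy:

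- all second partial derivatives are at most $2\zeta$;
- the derivatives for two distinct positions of a block sum to at least $-3\zeta$;
- $\partial_tJ\ge-2\zeta$, and $\partial_hJ\ge-s-5\zeta$ if $k\ge2$.

Let $\pi_0$ be the least entry of any vector in $\Pi$. Put $Y=\sum_\pi|\bar a_\pi|+t+h$ and
$$Q=5\zeta\pi_0^{-2}\,Y\big(2(|\Pi|+T+1)-Y\big).$$
The first partial derivatives of $Q$ are at least $10\zeta$, and the second ones are at most $-10\zeta$. Choose $\eta$ so small that $Q\le\epsilon/4$ and $3\zeta\le\epsilon/8$.

The function $J^*=J+Q$ is nonnegative and increasing in $t$. Its one-sided partial derivatives are nonincreasing in every variable. It is pairwise monotone in each block with a positive margin, and $\partial_hJ^*>-s$ if $k\ge2$. Moreover,
$$J^*(a,t,h)=G(\bar a,t+h)+Q\quad\text{if }\rho\le\delta_1\text{ and }h\le\delta_0.\tag{2}$$

**Step 3: the instances.** Let $N\to\infty$ through values that make all counts below integral. The first part of the ground set has a class of $\gamma_\pi N$ elements for each $\pi$. Split that class uniformly at random into types of sizes $\pi(\tau)\gamma_\pi N$. The second part has $\lceil4(C+1)/\delta_0\rceil N$ elements, of which a random $\beta N$ are *marked*. The capacities are $\beta'N$ and $\beta N$. With one size constraint, the capacity is their sum.

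For a $k$-set, let $a_{\pi,\tau,i}$ be the fraction of type $\tau$ in class $\pi$ that has position $i$. In the second part, count the marked elements in position $1$, the unmarked elements in position $1$, and the elements in positions $2,\dots,k$. Dividing these counts by $\beta N$ gives $h$, $t$ and $t'$. Define
$$f^*=J^*(a,\min\{t,T-1\},h)+st',\qquad\text{except that } f^*(\mathbf 0)=0.$$

By Step 2, marginal gains do not increase as elements are added. The cap on $t$ preserves this because $\partial_tJ^*>0$. Pairwise monotonicity holds in the first part for large $N$, because of the margin. It holds in the second part because $\partial_tJ^*>0$, $\partial_hJ^*>-s$ and $s\ge0$. Lowering the value at $\mathbf 0$ preserves both properties. So $f^*$ is nonnegative, normalized and $k$-submodular. It is also bounded independently of $N$.

The $k$-set with $a=a^*$, $h=1$ and $t=t'=0$ is feasible. For small $\delta_0$, its value is at least $G^{\mathbf u}(a^*,0)-\epsilon/4$.

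The ground set has size $\Theta(N)$. For large $N$, each query therefore has at most $2(C+1)N$ elements. For a fixed such query, $t+h\le T-1$ and $\mathbb Eh\le\delta_0/2$. The numbers $\bar a$, $t+h$ and $t'$ do not depend on the hidden choices. By Hoeffding's inequality for sampling without replacement, the conditions of (2) fail with probability exponentially small in $N$.

Fix the algorithm's coins. Answer each nonempty query by $G(\bar a,t+h)+Q+st'$, and stop if the algorithm violates its query bounds. This run does not depend on the hidden choices. By a union bound over its $2^{o(N)}$ queries and its output, it agrees with the run on $f^*$ with probability $1-o(1)$. Hence
$$\alpha\big(G^{\mathbf u}(a^*,0)-\epsilon/4\big)\le\max\{G(z,t)+st'\}+\epsilon/4+o(1),$$
where the maximum is over the points allowed by the capacities. These points satisfy the stated constraints. ∎

### Proof of Lemma 5

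(a) Call stage $m$ *inaccurate* if its error is at least $\delta2^{-m-2}$. By Hoeffding's inequality, this has probability at most $2\exp(-A_0\delta^2\epsilon^24^m/8)$. For any constant $\epsilon''>0$, a large $A_0$ makes it at most $\epsilon''32^{-m}$.

A false rejection needs an inaccurate stage, so it has probability at most $\epsilon''$. A false acceptance needs an inaccurate last stage, so it has probability at most $\epsilon''/(nw(e))$. Each element is tested constantly often, which gives both error bounds.

Passing stage $m$ and failing stage $m+1$ requires one of them to be inaccurate. Since $\sum_m16^m32^{-m}<\infty$, rejections contribute $O(1)$ expected samples per test. An acceptance uses $O(1+nw(e))$ samples. The elements accepted for group $j$ have weight at most $h\beta_j/\delta^2+1$. The total is $O(n)$ in expectation.

(b) Scores do not increase during a batch. An untouched $e\in V_j$ has final score at most $\theta_j+2\delta$ in every position. Indeed, either $\theta_j=1/\epsilon$, or $e$ was rejected in the completed scan at $\theta_j+\delta$.

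Let $v'$ be the shares of the feasible $k$-set $\mathbf u$, and write $\Delta_e=\Delta_{e,\mathbf u(e)}f(\mathbf X)$. Then
$$f(\mathbf X\sqcup\mathbf u)-f(\mathbf X)\le\sum_{e\in\mathbf u}\min\{\Delta_e^+,v'(e)\}\le\sum_{e\in\mathbf u}\min\Big\{\frac{\Delta_e^+}{w(e)},\frac1\epsilon\Big\}\big(w(e)+\epsilon v'(e)\big).$$
The last factors sum to at most $\beta_0$ over $\mathbf u\cap U$. The factor for $e_j$ is at most $\beta_j$. Take expectations.

(c) Accepting $(e,i)$ increases $\Phi$ by $\mu_{e,i}$ times the expected gain of $(e,i)$ at that moment. The positive parts of the gains contribute at least $h\sum_j\beta_j\theta_j-\delta^2$, where the last term covers false acceptances. Negative parts only grow as $\mu$ grows. By Lemma 1(b), they cost at most $2\delta^2\mathbb EF(x)$. ∎

### Proof of Lemma 6

By induction, after each shrinking step the part of $\mu$ added for group $j$ has weight at most $\beta_j$. Between these steps its weight is at most $2\beta_j$. So the search visits only states.

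(a) Since $\mathbf X-e$ contains $\mathbf b$, the gain is at most $\omega(e)$. For $k\ge2$, pairwise monotonicity gives the lower bound.

For $k=1$, line 2 and submodularity give the lower bound. The set $\mathbf b\cup K'\cup\operatorname{supp}\mu$ has weight, and hence value, bounded by a constant independent of $R$. Each deletion raises its value by more than $R\omega(e)$. So a large $R$ makes the deleted $\omega$-weight at most $\delta$ over all steps.

(b) All function values below are averaged over $W$. Let the batch started at $\sigma_m$ end at $\sigma'$ and increase $\Phi$ by $\Gamma_m$. Lemma 5 gives
$$D_{\sigma'}\le\Gamma_m/\delta+O_*(\delta).$$

By concavity and Lemma 1(b), the batch lowers $F$ by at most $O_*(\delta^2)$. This holds for each value of the context, with or without $\mathbf u$ present. Since $\epsilon\le r\le T+1$, it follows that
$$G^{\mathbf u}_{\sigma_m}-G^{\mathbf u}_{\sigma'}\le O_*(\delta^2),\qquad G_{\sigma'}-G_{\sigma_m}\le(T+1)\Gamma_m+O_*(\delta^2).$$
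Therefore
$$D_{\sigma_m}\le(1/\delta+T+1)\Gamma_m+O_*(\delta).\tag{3}$$

All deletions together lower $\Phi$ by at most $\delta/\epsilon$. By concavity, the shrinking step that produces $\sigma_{m+1}$ lowers it by at most $\frac{\delta}{1-\delta}\partial_tG_{\sigma_{m+1}}$. Both $\Phi$ and $\partial_tG_\sigma$ are $O_*(1)$. Summing over $m=1,\dots,\delta^{-2}$ gives
$$\sum_m\Gamma_m\le O_*(1)+\frac\delta{1-\delta}\sum_m\partial_tG_{\sigma_m}.$$
With (3), the average of $D_{\sigma_m}-\partial_tG_{\sigma_m}$ is at most $O_*(\delta)$. ∎

### Proof of Theorem 1

Take a small-query algorithm for two size constraints with $\alpha\ge\alpha_2(k)-\epsilon$. Assume that all guesses are right.

**Termination and queries.** We require the following events.

- Normalization and Lemma 2 succeed, and the event of Lemma 3(a) holds in each round.
- Each execution of line 3 or 5 uses $O(n)$ queries. It falsely accepts weight at most $\epsilon$, and falsely rejects elements of total share at most $\epsilon$.
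- Each update in line 4 has $\sum_e(\hat y_e(\tau)-q_e(\tau))g_e\ge\eta/4$.

Given the past, the second event has probability at least $1/2$ for each execution, by Lemma 5(a) and Markov's inequality. The sum in the third has mean above $\eta/2$ by (1). It is at most $R\Omega$ by Lemma 6(a). So that event has probability at least $\eta/(4R\Omega)$.

With step size $\vartheta=\eta/(4R^2\Omega)$, each update lowers $\|q-\hat y\|^2$ by at least
$$\vartheta\eta/2-\vartheta^2R^2\Omega=\eta^2/(16R^2\Omega).$$
Projection cannot increase this distance, because $\hat y\in\mathcal Q$. Initially the squared distance is at most $2\Omega$. Hence a round has constantly many updates.

Each new round identifies some $e_j$ or increases $v(K)$ by at least $\epsilon$. So there are at most $d+1/\epsilon+1$ rounds. The set $S$ has constant weight, so $M$ and $|S\setminus U|$ stay bounded by constants. All required events therefore hold together with constant probability, and the run uses $O(n)$ queries.

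**The model in the last round.** Let $A$ consist of $S$ and the elements falsely rejected in the last executions of lines 3 and 5. Then $v(A)\le3\epsilon$. Put $\mathbf u=\mathbf y-K-\mathbf b_0-A$.

By Lemma 6(b) and the choice of $\mathcal W$, every distribution $W$ on $\mathcal T$ has a returned state with $\mathbb E_W[D_\sigma-\partial_tG_\sigma]\le\eta/2$. The minimax theorem gives one mixture of states that satisfies this bound at every point of $\mathcal T$. Let $G$ and $G^{\mathbf u}$ be the corresponding averages. The stopping rule of line 4 and the choice of $\mathcal T$ give (M3). Lemma 3(b) gives (M1) and the first part of (M2).

For $k\ge2$, let $\mathbf X$ be any sample from any $x_\sigma(a,t)$, and let $\mathbf X'\sim\mu'$. The $k$-sets $\mathbf X,\mathbf X',\mathbf u$ are disjoint. Write $f(\mathbf u\mid\mathbf X)$ for the gain of $\mathbf u$ on $\mathbf X$. By submodularity and (P2),
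$$f(\mathbf u\mid\mathbf X)\ge f(\mathbf u\mid\mathbf X\sqcup\mathbf X')\ge-f(\mathbf u^\sharp\mid\mathbf X\sqcup\mathbf X')\ge-f(\mathbf u^\sharp\mid\mathbf X').$$
Averaging over $\mathbf X'$ and using Lemma 5(b) gives $D\ge-s$. This completes (M2).

Take $\beta=\beta_0$. Choose a rational $\gamma_\pi$ that exceeds the weight of $\{e\in K^\circ:p_e=\pi\}$ by less than $\epsilon/|\Pi|$. Since $q\in\mathcal Q$, we have $\beta'\le\beta_K+2\epsilon$. Thus $\beta'+\beta\le1+7\epsilon$.

**The value at $a^*$.** For a state $\sigma$, put $\mathbf y_\sigma=\mathbf b\sqcup\mathbf y|_{K'}\sqcup\mathbf u$. Lemmas 3(a) and 6(a) give $f(\mathbf y_\sigma)\ge f(\mathbf y)-6\epsilon$.

Fix the noise and draw $\mathbf X\sim x_\sigma(a^*,0)$. An element of $\mathbf y\cap K'$ takes its position in $\mathbf y$ with probability at least $1-2\epsilon$. It takes another position with probability at most $2\lambda$, and is absent with probability at least $\epsilon/2$.

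Condition on the set $A'$ of these elements that miss their position. Each element of $A'$, and each element outside $\mathbf y_\sigma$, is then present with probability at most $\epsilon$. Draw their positions first and apply (P3). The conditional expectation of $f(\mathbf X\sqcup\mathbf u)$ is at least $(1-\epsilon)f(\mathbf y_\sigma-A')$. Applying (P3) to $A'\mapsto f(\mathbf y_\sigma-A')$ now gives
$$G^{\mathbf u}(a^*,0)\ge f(\mathbf y)-O(\epsilon).$$

**The fractional solution.** By Lemma 4, some state $\sigma$ and some $(z,t,t')$ satisfying its constraints have
$$G_\sigma(z,t)+st'\ge\alpha f(\mathbf y)-O(\epsilon).$$
Rounding $(z,t,t')$ down to a fine constant grid keeps the constraints. It loses at most $\epsilon$, by Lemma 3(b) and $s=O_*(1)$.

For $k\ge2$, Lemma 5(c) gives $F(\mu')\ge s/\delta-O_*(1)$. By (P2) and subadditivity, $f(\mathbf X\sqcup\mathbf X')\ge f(\mathbf X')-f(\mathbf X^\sharp)$. So adding $\mu'$ to $x_\sigma(z,t)$ gains at least $s/\delta-O_*(1)$. Since $t'\delta\le1$, concavity shows that adding $t'\delta\mu'$ gains at least $st'-O_*(\delta)$. For every $k$, the point drawn in line 7 therefore satisfies
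$$\mathbb EF(x)\ge\alpha f(\mathbf y)-O(\epsilon).$$

Its weight on $U$ is at most
$$w(\mathbf b_1)+\sum_\pi\gamma_\pi|z_\pi|+\lambda M+\beta_0(t+t'+2\epsilon)\le1+13\epsilon.$$
Each active group $j\ge1$ contributes mass at most $(1+\epsilon)(t+t'+2\epsilon)\le1+4\epsilon$. After scaling, these two bounds become $1-\epsilon$ and $1$. By concavity, scaling loses at most a $14\epsilon$ fraction of the value.

**Rounding.** Independently give each $e$ in the support position $i$ with probability $x_{e,i}/|x_e|$. This defines a submodular set function whose multilinear extension at $(|x_e|)_e$ has expectation $F(x)$. That extension is convex along any direction that raises one coordinate and lowers another [25]. So a mean-zero random step in such a direction, ending when one coordinate is integral, does not lower the expected value. It needs no queries.

Within $U$, take steps that preserve weight, and round the last fractional coordinate independently. Since $w\le\epsilon$ on $U$, the final weight is at most $1$.

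Outside $U\cup\mathbf b_0$, take steps that preserve mass, always on the last two fractional elements in the cost order. Again round the final one independently. A suffix of the order keeps its mass until it has at most one fractional element. So its final number of elements is at most the ceiling of its initial mass.

That initial mass is at most the number of active $e_j$ in the suffix, because group $j$ uses only elements up to $e_j$. The chosen large elements can therefore be matched to distinct active $e_j$ of no smaller cost. By (R2), the output is feasible.

The output has expected value at least $\alpha\,\mathsf{opt}-O(\epsilon)$, and its value is at most $1$. With probability at least $\epsilon$, it falls short of its expectation by at most $\epsilon$. Repetition as in Section III, together with $\mathsf{opt}\ge1/2$, gives the ratio $\alpha_2(k)-O(\epsilon)$. Rescaling $\epsilon$ completes the proof. ∎

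### Proof of Theorem 2

Skip Lemma 2, and take $U=V$, $w=c/B$, $d=0$ and $\mathbf y=\mathbf o$. For equal costs, first rescale them to $1$ and round $B$ down to an integer.

The proof of Theorem 1 used $t+t'\le1$ only for the groups $j\ge1$. There are none now, so Lemma 4 may use an algorithm for one size constraint, with $\alpha\ge\alpha_1(k)-\epsilon$.

That proof used $w\le\epsilon$ only in rounding. The bound holds if all costs are at most $\epsilon B$. For equal costs it is not needed: a fractional point of mass at most the integer $B$ rounds to at most $B$ elements. ∎

### Proof of Corollary 1

For $k\ge2$, the algorithm of [6] has ratio $1/2-\epsilon$ under two knapsack constraints, which include two size constraints. It makes polynomially many queries, each to a constant-size $k$-set or to a feasible one extended by at most one element. Hence $\alpha_2(k)\ge1/2$.

For $k=1$, the algorithm of [11] has ratio $0.401$ under a matroid constraint. It samples the multilinear extension and its gradient at points dominated by sums of constantly many feasible points. With probability $1-o(1)$, all its queries have $O(\kappa+\log n)$ elements, and we abort otherwise. Hence $\alpha_2(1)\ge0.401$.

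Apply Theorem 1. For $k=2$, exceeding $1/2$ by a constant needs exponentially many queries even without a constraint [2], [27]. ∎
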